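\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\gap}{\mathrm{gap}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\oQ}{\overline Q}
\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\newcommand{\oF}{\overline F}
\newcommand{\uF}{\underline F}
\newcommand{\mC}{\mathcal C}
\newcommand{\mG}{\mathcal G}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Dual}{\mathrm{Dual}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Optimal Gap-Dependent Bounds for\\ Two-Player Turn-Based Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[4]

\begin{abstract}
Q-learning is known to have logarithmic regret in episodic two-player turn-based stochastic games (2-TBSG). With $S$ states, $A$ actions, horizon $H$, minimal positive gap $\Delta$ and $T$ steps in total, Dou, Yang, Wang and Du proved the bound $\mathcal O(H^6SA\log(SAT)/\Delta)$. We give a model-free algorithm with regret $\mathcal O\big(H^3SA(1/\Delta+\log^3(2H))\log(SAT)\big)$, whose leading term is optimal up to a constant factor, and we refine this bound in terms of the individual gaps. When equilibrium play is unique, the same bound holds for the stronger duality regret, provided each player switches to a safe policy after a deviation. For games with arbitrary ties, a second algorithm has duality regret $\mathcal O(H^4SA\log^2(SAT)/\min\{\Delta,1\})$, and it attains the optimal gap-dependent term when $\Delta$ is known.
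\end{abstract}
\newpage
\tableofcontents
\newpage

\section{Introduction}
Model-free methods such as Q-learning store value estimates instead of a transition model. Their worst-case regret over $K$ episodes grows like $\sqrt K$ \cite{jin18}. When suboptimal actions are worse than optimal ones by a margin, the regret grows only like $\log K$ \cite{yang21}, and the main question is the size of the coefficient.

We study this question for two-player turn-based stochastic games (2-TBSG), in which a max-player and a min-player move in turn and the learner controls both. The closest earlier work is by Dou, Yang, Wang and Du \cite{dou22}. They measure an episode by the distance between its expected return and the value of the game, and call the total the \textbf{vanilla regret}. Their main theorem bounds its expectation by
\begin{equation}\label{eq:dou}
\mathcal O\left(\frac{H^6SA\log(SAT)}{\Delta}\right),
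\end{equation}
where $\Delta$ is the minimal positive gap. We know of no later improvement for games. Even for a single agent, the best model-free bound we know has $H^5SA/\Delta$ as its worst-case leading coefficient \cite{zheng25}, while the lower bound is $H^3SA/\Delta$ \cite{chen25}.

The vanilla regret is also a weak criterion. Mistakes of the two players can cancel, and behavior away from the path of play is ignored. The \textbf{duality regret}, which adds up what the players could gain by deviating, has neither defect. It is discussed in \cite{dou22}, but no cumulative bound on it is proved there.

We address both points. Our contributions are the following, with $\iota=\mathcal O(\log(SAT))$.
\begin{itemize}
\item We give a model-free algorithm that needs no knowledge of the gaps and has vanilla regret $\mathcal O\big(H^3SA(1/\Delta+\log^3(2H))\iota\big)$ in every 2-TBSG (Theorem~\ref{thm:1}). This improves \eqref{eq:dou} for all values of the parameters, by a factor $H^3$ in the leading term. We also prove a finer bound in terms of the individual gaps. If equilibrium play is unique, both bounds hold for the duality regret.

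\item For games with arbitrary ties we obtain duality regret $\mathcal O(H^3SA\iota/\Delta+H^4SA\iota^2)$ when $\Delta$ is known, and $\mathcal O(H^4SA\iota^2/\min\{\Delta,1\})$ when it is not (Theorem~\ref{thm:2}).

\item We confirm that the term $H^3SA\iota/\Delta$ is optimal up to a constant factor among all algorithms, for both notions of regret (Theorem~\ref{thm:3}). This part adapts known single-agent constructions.
\end{itemize}
The vanilla bound of Theorem~\ref{thm:1} concerns deterministic Markov policies, as in \cite{dou22}. In the duality bounds, the players use deterministic strategies that switch to a Markov ``safe'' policy once someone deviates. The safe policies satisfy the same duality bounds on their own.

The proof has three main ingredients. The first is an action rule that adds the width of the confidence interval to the usual optimistic index. It lets a potential function control the \emph{signed} sum of the two players' gaps up to any stopping time, so we never pass to the sum of absolute gaps used in \cite{dou22}. The second is an estimator that corrects an old value estimate on a chain of shorter and shorter sample windows. The third is a peeling argument that compares the estimation error clipped at a level $\theta$ with the error clipped at $\theta/2$, and solves this recursion for all levels at once. Ties need one more device, because a player may deviate to an optimal action that optimism seldom tries.

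\section{Related Works}
\paragraph{Gap-dependent Bounds for Tabular MDP} Simchowitz and Jamieson \cite{sj19} introduced the analysis through clipped surpluses, and Yang, Yang and Du \cite{yang21} used peeling to prove the single-agent version of \eqref{eq:dou}. We use both ideas. Among model-free results, \cite{xu21,zhang25} pay $H^5/\gap$ for each suboptimal triple of step, state and action. The bounds of \cite{zheng25,zhang26} depend on variances, and their worst-case leading coefficients are $H^5SA/\Delta$ and $H^6SA/\Delta$. Chen et al.\ \cite{chen25} reach $H^2/\gap$ per triple, up to logarithmic factors, with a model-based algorithm and an additive term $SAH^4\max\{S,H\}\log K$. Even for MDPs, Theorem~\ref{thm:1} therefore improves the horizon dependence of the model-free bounds and the additive term of the model-based one. It does not adapt to small variances, and unlike \cite{xu21} it also charges for optimal actions that are unique. Gaps that take the path to a state into account appear in \cite{kk17,dann21}.

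\paragraph{Zero-sum Markov Games} Worst-case guarantees for self-play are given in \cite{bj20,bjy20,liu21}, and Feng et al.\ \cite{feng24} obtain the optimal horizon dependence for model-free sample complexity. The policies certified in \cite{bjy20,feng24} depend on the history. Ours do so in the simple manner of trigger strategies \cite{friedman71}. Instance-dependent regret for matrix games is studied in \cite{ito25}. We know of no earlier bound on the duality regret of 2-TBSG that is polynomial in $S,A,H,1/\Delta$ and $\log K$.

\paragraph{Variance Reduction and Exploration} Stages and reference values come from \cite{zzj20}, and freezing a reference when its confidence interval is short comes from \cite{li21}. Estimating differences of successive value functions is in the spirit of \cite{sidford18,menard21a}. Eliminating actions and favoring wide intervals are ideas of \cite{xu21}, and the total variance argument follows \cite{azar17}. Our treatment of ties resembles reward-free exploration with bonuses of order $1/n$ \cite{menard21b}.

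\section{Preliminaries and Notations}
\paragraph{Setting} An episode has $H$ steps. Each step has at most $S$ states, and states at different steps are regarded as distinct. Each state belongs to the max-player or the min-player and has at most $A$ actions. The alternating game of \cite{dou22} is a special case, with $2H$ in place of our $H$. There are at most $SAH$ pairs $z=(s,a)$. Playing $z$ gives a deterministic reward $r(z)\in[0,1]$ and a next state drawn from $\PP_z$, both unknown in advance. We write $\PP_zf=\E_{s'\sim\PP_z}f(s')$. All functions of states or pairs vanish at step $H+1$. There are $K$ episodes and $T=HK$ steps. The initial state $s_1^k$ is chosen from a set of possible initial states and may depend on earlier episodes.

\paragraph{Values and Regret} The equilibrium values satisfy $Q^*(z)=r(z)+\PP_zV^*$, where $V^*(s)$ is $\max_aQ^*(s,a)$ at max-states and $\min_aQ^*(s,a)$ at min-states. A strategy maps the history of the current episode to an action. For strategies $\pi,\mu$ of the two players, let $V^{\pi,\mu}$ be the expected return, $V^{\dagger,\mu}=\sup_\pi V^{\pi,\mu}$ and $V^{\pi,\dagger}=\inf_\mu V^{\pi,\mu}$. If $(\pi^k,\mu^k)$ is played in episode $k$, then
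\[
\Reg(K)=\sum_{k=1}^K\big|(V^*-V^{\pi^k,\mu^k})(s_1^k)\big|,\qquad
\Dual(K)=\sum_{k=1}^K\big(V^{\dagger,\mu^k}-V^{\pi^k,\dagger}\big)(s_1^k).
\]
Both $V^*$ and $V^{\pi,\mu}$ lie between $V^{\pi,\dagger}$ and $V^{\dagger,\mu}$, so $\Reg(K)\le\Dual(K)$.

\paragraph{Gaps} Let $\gap^+(s,a)=|Q^*(s,a)-V^*(s)|$. An action is \emph{optimal} if its gap is zero. We assume that some gap is positive and write $\Delta=\gap^+_{\min}\le H$ for the smallest positive one. A \emph{path} is a sequence of pairs that starts at a possible initial state and whose transitions have positive probability. \emph{Equilibrium play is unique} if every state that can be reached from a possible initial state using only optimal actions has exactly one optimal action.

Let $\gap^{\rm path}(z)\ge\gap^+(z)$ be the minimum, over all paths ending with $z$, of the largest gap on the path. It is $+\infty$ if there is no such path. The \emph{effective gap} is
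\[
\gamma^*(z)=\min\big\{1,\ \max\{\Delta,\gap^{\rm path}(z)\}\big\}.
\]
For a function $\gamma$ from pairs to $[\gamma_0,1]$, where $\gamma_0>0$, define
\[
\Gamma(\gamma)=\Big(\sum_{j\ge0}\sqrt{2^j|\mathcal Z_j|}\Big)^2,\qquad
\mathcal Z_j=\{z:2^{-j-1}<\gamma(z)\le2^{-j}\}.
\]
Only classes with $2^j\le1/\gamma_0$ can be nonempty. Two uses of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Gamma}
\Gamma(\gamma)\le\min\Big\{\frac{2SAH}{\gamma_0},\ \log_2\Big(\frac2{\gamma_0}\Big)\sum_z\frac1{\gamma(z)}\Big\}.
\end{equation}

\paragraph{Mathematical Notations} We write $x_+=\max\{x,0\}$. The symbols $\lesssim$ and $\mathcal O$ hide only absolute constants, and $C$ denotes such a constant. Let $L=2^D$ be the smallest power of two with $L\ge100H$, and put
\[
\iota=\log(32SAT^2),\qquad B=H^3SA\,\iota\log^3(2H),\qquad v_z=\Var_{\PP_z}(V^*).
\]

\section{Optimal Regret Bound for Tabular 2-TBSG}
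\subsection{Algorithm}
The algorithm keeps a nonempty interval $[\uQ(z),\oQ(z)]$ for each pair, and these intervals only shrink. At a max-state, $\oV$ and $\uV$ are the maxima of $\oQ$ and $\uQ$ over the actions. At a min-state they are the minima. The widths are
\[
w(z)=\oQ(z)-\uQ(z),\qquad W(s)=\oV(s)-\uV(s).
\]
Tables change only between episodes. A superscript $k$ marks those used in episode $k$. Ties in any $\arg\max$ or $\arg\min$ are broken by a fixed order.

\paragraph{Choosing Actions} The candidate set $\mC(s)$, the selected action and the safe action are defined as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cc}
&\text{max-state}&\text{min-state}\\\hline
\text{candidates}&\{a:\oQ(s,a)\ge\uV(s)\}&\{a:\uQ(s,a)\le\oV(s)\}\\
\text{selected action}&\arg\max_{a\in\mC(s)}(\oQ+w)(s,a)&\arg\min_{a\in\mC(s)}(\uQ-w)(s,a)\\
\text{safe action}&\arg\max_a\uQ(s,a)&\arg\min_a\oQ(s,a)
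\end{array}
\]
Candidate sets are nonempty and only shrink, so $Y(s)=\max_{a\in\mC(s)}w(s,a)$ never increases.

The \emph{plan} for an episode is to play the selected actions. The strategies $\pi^k,\mu^k$ follow the plan as long as all earlier actions of the episode did, and play safe actions otherwise. In self-play nobody deviates, so their vanilla regret is that of the Markov plan. The \emph{safe policies} $\pi^\circ,\mu^\circ$ are the Markov policies that always play safe actions.

\paragraph{Snapshots} Each state keeps a time-stamped list of some of its past intervals $[\uV,\oV]$, starting with the initial one. Let $[\uF(s),\oF(s)]$ be the latest entry and $\Omega(s)$ its width. After episode $k$, the new interval is appended if $W^k(s)\ge1$ and $W^{k+1}(s)\le\Omega^k(s)-1$. A list thus has at most $H+1$ entries. We have $\Omega<W+1$ up to and including the first episode with $W<1$, and the list is frozen from then on. Hence
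\begin{equation}\label{eq:snap}
\Omega^k\le W^k+2,\qquad 0\le\Omega^k-\Omega^{k'}\le2W^k\quad\text{for }k'\ge k.
\end{equation}

\paragraph{Windows} Fix a pair $z$. Let its $t$-th visit occur in episode $k_t$ and lead to the state $y_t$. A \emph{window} is a set of visit numbers
\[
I(j,i)=\{(i-1)2^j+1,\dots,i2^j\},\qquad j\ge0,\quad 2\le i<2L.
\]
It is a \emph{root} if $i\le3$ and a \emph{stage} if $i\ge L$. A non-root window $J=I(j,i)$ has the parent $J^+=I(j+1,\lfloor i/2\rfloor)$. The parent starts $|J|$ or $2|J|$ visits before $J$ and ends no later than $J$. The \emph{chain} $\mathrm{ch}(I)$ of a stage $I$ consists of $I$ and its $D-1$ ancestors, the last of which is a root.

Let $\oF_J$ be the table $\oF$ in force at the first visit of $J$. Put $\overline f_J=\oF_J$ for a root and $\overline f_J=\oF_J-\oF_{J^+}$ otherwise, so that $\sum_{J\in\mathrm{ch}(I)}\overline f_J=\oF_I$. Write $\widehat\PP_Jf$ and $\widehat\Var_J(f)$ for the mean and variance of $f$ under the empirical distribution of $(y_t)_{t\in J}$. At the end of a stage $I$ we compute
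\begin{equation}\label{eq:update}
\begin{aligned}
\overline q&=r(z)+\sum_{J\in\mathrm{ch}(I)}\widehat\PP_J\overline f_J+\frac1{|I|}\sum_{t\in I}\overline u_t(y_t)+\overline b,
\qquad \overline u_t=\max\{\oV^{k_t}-\oF_I,\,-2\},\\
\overline b&=\sqrt{\frac{2\iota}{|I|}}+\sum_{J\in\mathrm{ch}(I)}\Bigg(\sqrt{\frac{2\iota\,\widehat\Var_J(\overline f_J)}{|J|}}+\frac{3H\iota}{|J|}\Bigg).
\end{aligned}
\end{equation}
The lower estimate $\underline q$ is built in the same way from $\uF$ and $\underline u_t=\min\{\uV^{k_t}-\uF_I,2\}$, with its bonus $\underline b$ subtracted.

Each pair needs only the start times and running sums of $\mathcal O(D)$ windows. The memory is therefore $\mathcal O(SAH\log(2H)+SH^2)$ numbers, and no transition probability is ever estimated.

\begin{algorithm}[!t]
\caption{Width-Optimistic Nash Q-learning on 2-TBSG}\label{alg:1}
\textbf{Initialize:} $[\uQ(z),\oQ(z)]\leftarrow[0,H-h+1]$ for every pair $z$ at step $h$.
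\begin{algorithmic}[1]
\FOR{episode $k\in[K]$}
\STATE Observe $s_1^k$ and play the selected action at every step.
\FOR{each pair $z$ played in this episode}
\STATE Add the observed transition to the running sums of the open windows of $z$.
\STATE If this visit ends a stage, compute $\underline q,\overline q$ by \eqref{eq:update}. Replace $[\uQ(z),\oQ(z)]$ by its intersection with $[\underline q,\overline q]$, unless that intersection is empty.
\ENDFOR
\STATE Update $\oV$, $\uV$ and the snapshots.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorem}
\begin{Theorem}[Main Theorem 1: Optimal Logarithmic Regret for Episodic 2-TBSG]\label{thm:1}
In every 2-TBSG, Algorithm~\ref{alg:1} satisfies
\[
\E[\Reg(K)]\ \lesssim\ H^2\,\Gamma(\gamma^*)\,\iota+H^3SA\,\iota\log^3(2H)
\ \lesssim\ H^3SA\Big(\frac1\Delta+\log^3(2H)\Big)\iota.
\]
If equilibrium play is unique, the same bounds hold for $\E[\Dual(K)]$, and also for the expected sum over episodes of the duality gaps of the safe policies.
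\end{Theorem}

By \eqref{eq:Gamma}, the first bound charges each pair $H^2\iota/\gamma^*(z)$, up to a factor $\log_2(2/\min\{\Delta,1\})$. We prove the theorem in three steps. The proofs of the lemmas are in the appendix.

For use in Section~\ref{sec:ties}, we allow slightly more generality. In each episode, the plan may follow another rule before some stopping time $\rho\le H+1$. The steps $h\ge\rho$ are \emph{learning steps}. They use the selected action, and only they count as visits in \eqref{eq:update}. Algorithm~\ref{alg:1} has $\rho=1$.

\subsection{First Step: Split the Regret into Clipped Surpluses}
Call the tables \emph{valid} if
\begin{equation}\label{eq:valid}
\uQ(z)\le r(z)+\PP_z\uV\quad\text{and}\quad r(z)+\PP_z\oV\le\oQ(z)\qquad\text{for all }z.
\end{equation}
Backward induction then gives $\uQ\le Q^*\le\oQ$ and $\uV\le V^*\le\oV$. The \emph{surplus} $\beta(z)=w(z)-\PP_zW$ is the sum of the two slacks in \eqref{eq:valid}, so it lies in $[0,H]$.

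In this step we fix an episode $k$ with valid tables and drop the superscript. Let $z_h=(s_h,a_h)$ be the trajectory of the plan, and let $\E_k$ be the expectation given the earlier episodes and $s_1$. Stopping times refer to this trajectory and take values in $[H+1]$. Put $w_h=w(z_h)$ and
\[
g_h=Q^*(z_h)-V^*(s_h),\qquad d=V^{\dagger,\mu^\circ}-V^*,\qquad
R_k(\theta)=\E_k\sum_{h=\rho}^H\beta(z_h)\,\I[w_h>\theta].
\]
Replacing $r$ by $1-r$, reflecting the intervals and exchanging the players leaves the widths, surpluses and chosen actions unchanged, and it reverses the sign of $g_h$. It is therefore enough to bound the gain of the max-player.

\begin{Lemma}[Selection Rule]\label{lem:select}
Let $z$ be the selected pair at a state $s$.
\begin{enumerate}
\item[(a)] $W(s)\le w(z)\le Y(s)\le2w(z)$ and $\uQ(z)-w(z)\le\uV(s)-W(s)$.
\item[(b)] $\gap^+(z)\le2w(z)$, and every candidate at $s$ has gap at most $2Y(s)$.
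\item[(c)] $0\le d(s)\le W(s)$. If $Y(s)<\Delta/2$, then $d(s)=\PP_{s,a}d$ for some $a\in\mC(s)$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}[Signed Sum of Gaps]\label{lem:signed}
For every $\theta>0$ and every stopping time $\tau\ge\rho$,
\begin{equation}\label{eq:stop}
\E_k(w_\tau-\theta)_+\le R_k(\theta).
\end{equation}
If $\theta\le\Delta/8$, then every stopping time $\nu$ satisfies
\begin{equation}\label{eq:signed}
\E_k\sum_{\rho\le h<\nu}g_h\le6R_k(\theta).
\end{equation}
\end{Lemma}

The max-player has a deterministic best response to $\mu^k$. The first step $\nu$ at which it leaves the plan is a stopping time, with $\nu=H+1$ if it never does. From step $\nu$ on, it earns at most $V^{\dagger,\mu^\circ}(s_\nu)$ in expectation. Telescoping $V^*$ along the trajectory gives
\begin{equation}\label{eq:deviate}
(V^{\dagger,\mu^k}-V^*)(s_1)\le\max_\nu\E_k\Big[\sum_{h<\nu}g_h+d(s_\nu)\Big],\qquad
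(V^{\pi^k,\mu^k}-V^*)(s_1)=\E_k\sum_{h=1}^Hg_h.
\end{equation}

\begin{Lemma}[Splitting]\label{lem:split}
Let $\rho=1$ and $0<\theta\le\Delta/8$. The vanilla regret of the episode is at most $6R_k(\theta)$. If equilibrium play is unique, the duality gaps of $(\pi^k,\mu^k)$ and of $(\pi^\circ,\mu^\circ)$ at $s_1$ are at most $16R_k(\theta)$.
\end{Lemma}

\subsection{Second Step: Concentration and the Surplus of One Pair}
\begin{Lemma}[Concentration]\label{lem:conc}
There are events $\mG_1\supseteq\mG_2\supseteq\cdots\supseteq\mG_K$, each of probability at least $1-1/T$, such that $\mG_k$ is determined before episode $k$ and the tables of episode $k$ are valid on $\mG_k$.
\end{Lemma}

\begin{Lemma}[Surplus of One Pair]\label{lem:pair}
Fix a pair $z$ and suppose that $\mG_{k_m}$ holds, where $k_m$ is the episode of its $m$-th learning visit. Then
\[
\sum_{t=1}^m\beta^{k_t}(z)\le\frac{12}L\sum_{t=1}^mw^{k_t}(z)+C\sqrt{\iota(v_z+H)m}+CH^2\iota\log^3(2H).
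\]
\end{Lemma}

Widths never increase, so the visits of $z$ with $w>\theta$ form an initial segment of its visits. Lemma~\ref{lem:pair} therefore applies directly to clipped surpluses.

\subsection{Third Step: Peeling}
Define the total clipped surplus
\[
R(\theta)=\E\sum_{k=1}^K\I[\mG_k]\,R_k(\theta).
\]
It is nonincreasing in $\theta$ and at most $KH^2$.

\begin{Lemma}[Peeling]\label{lem:peel}
Let $\gamma$ map pairs to $[\gamma_0,1]$. Suppose that on $\mG_k$, every learning visit in episode $k$ to a pair with $\gamma(z)>\gamma_0$ occurs at or after a learning step $h$ of that episode with $w_h\ge\gamma(z)/2$. Then
\[
R(\gamma_0/8)\lesssim H^2\Gamma(\gamma)\iota+B.
\]
\end{Lemma}

The hypothesis is empty when $\gamma\equiv\gamma_0$. By \eqref{eq:Gamma} and monotonicity,
\begin{equation}\label{eq:uniform}
R(\theta)\lesssim\frac{H^3SA\iota}\theta+B\qquad\text{for all }0<\theta\le1.
\end{equation}

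\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $\gamma=\gamma^*$ and $\gamma_0=\min\{\Delta,1\}$. If $\gamma^*(z)>\gamma_0$, every path ending with $z$ contains a gap of at least $\gamma^*(z)$. By Lemma~\ref{lem:select}(b), the hypothesis of Lemma~\ref{lem:peel} holds. Episodes in which $\mG_k$ fails contribute at most $KH/T=1$ in expectation. By Lemma~\ref{lem:split}, each quantity in the theorem is at most $1+16R(\gamma_0/8)$. Lemma~\ref{lem:peel} gives the first bound, and \eqref{eq:Gamma} gives the second.
\end{proof}

\section{Duality Regret Bound for 2-TBSG with Ties}\label{sec:ties}
When a state has several optimal actions, its owner can deviate at no cost and steer toward states where the opponent still makes mistakes. The algorithm has to look for such states.

\subsection{Algorithm}
Fix $\varepsilon\in(0,1]$. We keep an additional table $X(z)$, initially equal to $H$, that estimates how much uncertainty can be reached from $z$. Define
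\[
\varphi(y)=\begin{cases}y&y\ge\varepsilon/2,\\ y^2/(\varepsilon\iota)&y<\varepsilon/2,\end{cases}
\qquad \widetilde X(s)=\max_{a\in\mC(s)}X(s,a).
\]
A state $s$ is a \emph{target} if $Y(s)\ge\varepsilon/2$ or $\varphi(Y(s))\ge\widetilde X(s)$. Put $X(s)=\varphi(Y(s))$ at targets and $X(s)=\min\{\varepsilon/2,\widetilde X(s)\}$ at other states.

Equivalently, $X(s)=Y(s)$ when $Y(s)\ge\varepsilon/2$, and $X(s)=\min\{\varepsilon/2,\max\{\varphi(Y(s)),\widetilde X(s)\}\}$ otherwise. Since $Y$ and $\widetilde X$ never increase under Algorithm~\ref{alg:2}, neither does $X(s)$. Moreover,
\begin{equation}\label{eq:X}
\varphi(Y(s))\le X(s)\le H,\qquad X(s)\ge\min\{\varepsilon/2,\widetilde X(s)\}.
\end{equation}
The plan is given by lines 2 and 3 of Algorithm~\ref{alg:2}. As before, the players switch to safe actions after a deviation from it.

\begin{algorithm}[!ht]
\caption{Width-Optimistic Nash Q-learning with Scouting}\label{alg:2}
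\textbf{Initialize:} as in Algorithm~\ref{alg:1}, and $X(z)\leftarrow H$. The scouting visits of each pair are numbered separately from its learning visits, with the same definition of stages.
\begin{algorithmic}[1]
\FOR{episode $k\in[K]$}
\STATE \emph{Scouting:} play $\arg\max_{a\in\mC(s_h)}X(s_h,a)$ until the first step $\rho$ at which the state is a target. Set $\rho=H+1$ if there is none.
\STATE \emph{Learning:} from step $\rho$ on, play the selected actions.
\STATE Use the learning steps to update the intervals and snapshots as in Algorithm~\ref{alg:1}.
\STATE For each pair $z$ that has just completed a stage $I$ of scouting visits, set
\[X(z)\leftarrow\min\Big\{X(z),\ \frac{1+1/L}{|I|}\sum_{t\in I}X^{k_t}(y_t)+\frac{4LH\iota}{|I|}\Big\}.\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Theorem}
\begin{Theorem}[Main Theorem 2: Duality Regret for Every Episodic 2-TBSG]\label{thm:2}
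In every 2-TBSG and for every $\varepsilon\in(0,1]$, Algorithm~\ref{alg:2} satisfies
\[
\E[\Dual(K)]\lesssim\kappa\Big(\frac{H^3SA\iota}{\varepsilon}+H^4SA\iota^2\Big),\qquad
\kappa=\begin{cases}1&\varepsilon\le\Delta,\\ H\iota\varepsilon/\Delta&\varepsilon>\Delta.\end{cases}
\]
The same bound holds for the safe policies. In particular, $\varepsilon=\min\{\Delta,1\}$ gives $\mathcal O(H^3SA\iota/\Delta+H^4SA\iota^2)$. The choice $\varepsilon=1/(H\iota)$, which needs no knowledge of the gaps, gives $\mathcal O(H^4SA\iota^2/\min\{\Delta,1\})$.
\end{Theorem}

\subsection{First Step: Split the Duality Gap}
\begin{Lemma}\label{lem:tiesplit}
Suppose that the tables of episode $k$ are valid and that $X(z)\ge\PP_zX$ for all $z$. Let $\theta=\min\{\Delta,\varepsilon\}/8$. The duality gaps of $(\pi^k,\mu^k)$ and of $(\pi^\circ,\mu^\circ)$ at $s_1$ are $\mathcal O\big(R_k(\theta)+\kappa X(s_1)\big)$.
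\end{Lemma}

\subsection{Second Step: Concentration for the Scouting Table}
\begin{Lemma}\label{lem:scout}
On $\mG_k$ we have $X^k(z)\ge\PP_zX^k$ for all $z$. Furthermore,
\[
\E\sum_k\I[\mG_k]\,X^k(s_1^k)\lesssim\Lambda+H^4SA\iota^2,\qquad\text{where}\quad
\Lambda=\E\sum_k\I[\mG_k]\,\varphi\big(Y^k(s^k_\rho)\big).
\]
\end{Lemma}

\subsection{Third Step: Integrate over the Clipping Level}
\begin{proof}[Proof of Theorem~\ref{thm:2}]
Lemma~\ref{lem:select}(a) gives $w_\rho\le Y(s_\rho)\le2w_\rho$. If $Y(s_\rho)\ge\varepsilon/2$, then $w_\rho\ge\varepsilon/4$ and $\varphi(Y(s_\rho))\le4(w_\rho-\varepsilon/8)_+$. Otherwise $w_\rho<\varepsilon$, and
\[
\varphi(Y(s_\rho))\le\frac{4w_\rho^2}{\varepsilon\iota}=\frac8{\varepsilon\iota}\int_0^\varepsilon(w_\rho-x)_+\,\mathrm dx.
\]
Apply \eqref{eq:stop} with $\tau=\rho$. Bound $R(x)$ by $KH^2$ for $x\le1/(KH^2)$ and by \eqref{eq:uniform} for larger $x$. Since $\log(KH^2)\le\iota$,
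\[
\Lambda\le4R(\varepsilon/8)+\frac8{\varepsilon\iota}\int_0^\varepsilon R(x)\,\mathrm dx\lesssim\frac{H^3SA\iota}\varepsilon+B.
\]
By Lemmas~\ref{lem:conc}, \ref{lem:tiesplit} and~\ref{lem:scout}, the quantities in the theorem are at most a constant times
\[
1+R\big(\min\{\Delta,\varepsilon\}/8\big)+\kappa\big(\Lambda+H^4SA\iota^2\big).
\]
The result follows from \eqref{eq:uniform}, because $1/\min\{\Delta,\varepsilon\}\le\kappa/\varepsilon$ and $B\lesssim H^4SA\iota^2$.
\end{proof}

\section{Lower Bound for Tabular 2-TBSG}
For MDPs, an asymptotic lower bound of the following order is proved in \cite{chen25}. We include a finite-$K$ version in our model, using a waiting state as in \cite{domingues21,chen25}.

\begin{Theorem}[Matching Lower Bound]\label{thm:3}
Let $S\ge4$, $A\ge2$, $0<\Delta\le1$, let $H\ge16$ be even, and let $K\ge(4H^3SA/\Delta)^4$. For every algorithm there is an alternating 2-TBSG with minimal positive gap $\Delta$ and unique equilibrium play in which
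\[
\E[\Dual(K)]\ge\E[\Reg(K)]\gtrsim\frac{H^3SA\log K}\Delta.
\]
\end{Theorem}

For such $K$ we have $\iota\lesssim\log K$. Theorem~\ref{thm:1} is thus minimax optimal up to a constant factor when $\Delta\le1/\log^3(2H)$, and up to a factor $\log^3(2H)$ for all $\Delta\le1$.

\section{Conclusion}
The optimal gap-dependent regret of episodic 2-TBSG has leading term $H^3SA\log K/\Delta$, and a model-free algorithm attains it. When equilibrium play is unique, the same rate holds for the duality regret. We leave two questions open. The first is whether this rate can be attained for the duality regret under arbitrary ties, without knowing $\Delta$ and without a $\log^2K$ term. The second is whether the duality bounds can be kept when the exploring strategies must be Markov even after a deviation.

\newpage
\appendix

\section{Proof of Lemma \ref{lem:select}}
(a) Let $s$ be a max-state. An action that maximizes $\oQ$ is a candidate and has width at least $W(s)$. Hence
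\[
\oQ(z)+w(z)\ge\oV(s)+W(s).
\]
Since $\oQ(z)\le\oV(s)$, this gives $w(z)\ge W(s)$. Together with $\uQ(z)\le\uV(s)$, we get
\[
\uQ(z)-w(z)\le\uV(s)-W(s).
\]
Every candidate pair $z'$ at $s$ satisfies
\[
\uV(s)+w(z')\le\oQ(z')+w(z')\le\oQ(z)+w(z)\le\oV(s)+w(z),
\]
so $Y(s)\le W(s)+w(z)\le2w(z)$. At a min-state the argument is symmetric, with the roles of the first two displays exchanged.

(b) For a candidate $z'$, the intervals $[\uQ(z'),\oQ(z')]$ and $[\uV(s),\oV(s)]$ intersect. They contain $Q^*(z')$ and $V^*(s)$ respectively, so $\gap^+(z')\le w(z')+W(s)$. Both claims now follow from (a).

(c) Backward induction with \eqref{eq:valid} gives $r(z')+\PP_{z'}V^{\dagger,\mu^\circ}\le\oQ(z')$ for all $z'$, and $V^{\dagger,\mu^\circ}\le\oV$. Also $V^{\dagger,\mu^\circ}\ge V^*\ge\uV$. Thus $0\le d\le W$.

At a max-state, a non-candidate $z'$ has $\oQ(z')<\uV(s)$, so it is not a best response to $\mu^\circ$. At a min-state, the safe action is a candidate. In both cases $V^{\dagger,\mu^\circ}(s)=r(z')+\PP_{z'}V^{\dagger,\mu^\circ}$ for some candidate $z'$. If $Y(s)<\Delta/2$, then $z'$ is optimal by (b). Subtracting $V^*(s)=r(z')+\PP_{z'}V^*$ gives $d(s)=\PP_{z'}d$. \qed

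\section{Proof of Lemma \ref{lem:signed}}
At a learning step, $w_h=\beta(z_h)+\PP_{z_h}W$ and $W(s_{h+1})\le w_{h+1}$. By Jensen's inequality,
\[
(w_h-\theta)_+\le\beta(z_h)\I[w_h>\theta]+\E_k\big[(w_{h+1}-\theta)_+\mid s_1,\dots,s_h\big].
\]
Multiplying by $\I[h\ge\tau]$, summing over $h$ and taking expectations proves \eqref{eq:stop}.

For \eqref{eq:signed}, define potentials for states and for pairs by
\begin{align*}
\Phi(s)&=V^*(s)-\uV(s)+W(s),&\Psi(s)&=(\Phi(s)-2\theta)_++(W(s)-2\theta)_+,\\
\Phi(z)&=Q^*(z)-\uQ(z)+w(z),&\Psi(z)&=(\Phi(z)-2\theta)_++(w(z)-2\theta)_+.
\end{align*}
Then $W(s)\le\Phi(s)\le2W(s)$ and $\Phi(z)\le2w(z)$. At a learning step, Lemma~\ref{lem:select}(a) gives $\Phi(z_h)\ge\Phi(s_h)+g_h$ and $w_h\ge W(s_h)$. We claim that
\begin{equation}\label{eq:pot1}
g_h\le\Psi(z_h)-\Psi(s_h).
\end{equation}
If $g_h\le0$ or $\Phi(s_h)\ge2\theta$, then $(\Phi(s_h)+g_h-2\theta)_+\ge(\Phi(s_h)-2\theta)_++g_h$, and the claim follows. Otherwise $\Psi(s_h)=0$ and $g_h\ge\Delta$. Lemma~\ref{lem:select}(b) then gives $w_h\ge\Delta/2\ge4\theta$, so
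\[
\Psi(z_h)\ge\Phi(z_h)+w_h-4\theta\ge\Phi(z_h)\ge g_h.
\]
This proves \eqref{eq:pot1}.

Next, $Q^*(z)-\uQ(z)\le\beta(z)+\PP_z(V^*-\uV)$ by \eqref{eq:valid}, so $\Phi(z)\le2\beta(z)+\PP_z\Phi$. Also $\Psi(z)=0$ whenever $w(z)\le\theta$. Jensen's inequality yields
\begin{equation}\label{eq:pot2}
\Psi(z)\le3\beta(z)\I[w(z)>\theta]+\PP_z\Psi.
\end{equation}
Let $\tau=\max\{\nu,\rho\}$. Summing \eqref{eq:pot1} and \eqref{eq:pot2} over $\rho\le h<\tau$ gives
\[
\E_k\sum_{\rho\le h<\nu}g_h\le3R_k(\theta)+\E_k\Psi(s_\tau).
\]
Finally, $\Psi(s_\tau)\le3(W(s_\tau)-\theta)_+\le3(w_\tau-\theta)_+$, and \eqref{eq:stop} completes the proof. \qed

\section{Proof of Lemma \ref{lem:split}}
The first claim follows from \eqref{eq:deviate}, from \eqref{eq:signed} with $\nu=H+1$, and from symmetry.

Assume that equilibrium play is unique. Let $\tau$ be the first step with $Y(s_\tau)\ge\Delta/2$, or $H+1$ if there is none. Before $\tau$, all candidates are optimal by Lemma~\ref{lem:select}(b). So for $h<\tau$ the state $s_h$ has been reached by optimal actions, and $a_h$ is its only candidate. Lemma~\ref{lem:select}(c) gives $d(s_h)=\PP_{z_h}d$ for $h<\tau$.

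Let $\nu$ be a stopping time and $\sigma=\max\{\nu,\tau\}$. By optional stopping and $d(s_\sigma)\le w_\sigma$,
\[
\E_kd(s_\nu)=\E_kd(s_\sigma)\le\E_k(w_\sigma-\theta)_++\theta\,\E_k\I[\tau\le H].
\]
If $\tau\le H$, then $w_\tau\ge\Delta/4\ge2\theta$, so $\theta\,\I[\tau\le H]\le(w_\tau-\theta)_+$. Hence $\E_kd(s_\nu)\le2R_k(\theta)$ by \eqref{eq:stop}.

By \eqref{eq:deviate} and \eqref{eq:signed}, $(V^{\dagger,\mu^k}-V^*)(s_1)\le8R_k(\theta)$. Taking $\nu=1$ gives $(V^{\dagger,\mu^\circ}-V^*)(s_1)\le2R_k(\theta)$. Adding the symmetric bounds finishes the proof. \qed

\section{Proof of Lemma \ref{lem:conc}}
We use the Azuma--Hoeffding inequality and two further facts. The first is the empirical Bernstein inequality \cite[Theorem 1]{ams09}. For $n$ i.i.d.\ variables in an interval of length $H$, with empirical variance $\widehat\Var$, the empirical mean is within $\sqrt{2\iota\widehat\Var/n}+3H\iota/n$ of the true mean with probability at least $1-3e^{-\iota}$.

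For the second, let $\zeta_1,\dots,\zeta_n\in[0,M]$ be adapted with conditional means $\bar\zeta_t$, and let $0<\eta\le1$. With probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:mult}
\Big|\sum_t(\zeta_t-\bar\zeta_t)\Big|\le\eta\sum_t\bar\zeta_t+\frac{M\iota}\eta.
\end{equation}
Indeed, $e^x\le1+x+x^2$ on $[-1,1]$ shows that $\exp(\pm\eta(\zeta_t-\bar\zeta_t)/M-\eta^2\bar\zeta_t/M)$ has conditional mean at most one. Markov's inequality for the product gives \eqref{eq:mult}.

For each pair $z$, draw the successors $y_1,y_2,\dots$ of its learning visits in advance, i.i.d.\ from $\PP_z$. Do the same, independently, for its scouting visits. The functions in force at visit $t$ depend only on $y_1,\dots,y_{t-1}$ and on randomness independent of this sequence. We set them to zero if the visit never occurs. In particular, $\overline f_J$ and $\underline f_J$ are independent of $(y_t)_{t\in J}$.

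Consider the following inequalities for each pair $z$ and each window $J\subseteq[K]$.
\begin{enumerate}
\item[(i)] For $f\in\{\overline f_J,\underline f_J\}$,
\[
|\widehat\PP_Jf-\PP_zf|\le\sqrt{\frac{2\iota\widehat\Var_J(f)}{|J|}}+\frac{3H\iota}{|J|},\qquad
\widehat\Var_J(f)\le2\Var_{\PP_z}(f)+\frac{H^2\iota}{|J|}.
\]
The second inequality comes from \eqref{eq:mult} with $\zeta_t=(f(y_t)-\PP_zf)^2$ and $\eta=1$.
\item[(ii)] If $J$ is a stage, $\big|\sum_{t\in J}(u_t(y_t)-\PP_zu_t)\big|\le\sqrt{2\iota|J|}$ for $u\in\{\overline u,\underline u\}$. This comes from Azuma--Hoeffding, since $\overline u_t\in[-2,0]$ and $\underline u_t\in[0,2]$.
\item[(iii)] In Algorithm~\ref{alg:2}, if $J$ is a stage of scouting visits, \eqref{eq:mult} holds on $J$ for $\zeta_t=X^{k_t}(y_t)$, $M=H$ and $\eta=1/(2L)$.
\end{enumerate}
There are at most $2K$ windows in $[K]$, so the total failure probability is at most $SAH\cdot2K\cdot16e^{-\iota}=1/T$. Let $\mG_k$ be the event that these inequalities hold for all windows completed before episode $k$.

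Work on $\mG_k$. Let $I$ be a learning stage of $z$ that begins in episode $k'$ and ends in episode $k''<k$. By (i) and (ii), $\overline q-\overline b$ is within $\overline b$ of
\[
r(z)+\frac1{|I|}\sum_{t\in I}\PP_z(\oF_I+\overline u_t).
\]
By \eqref{eq:snap}, the function $\oF_I+\overline u_t=\max\{\oV^{k_t},\oF_I-2\}$ lies between $\oV^{k''}$ and $\oV^{k'}$. The lower estimate is treated in the same way. Therefore
\begin{equation}\label{eq:sandwich}
\overline q\ge r(z)+\PP_z\oV^{k''},\qquad \underline q\le r(z)+\PP_z\uV^{k''},\qquad
\overline q-\underline q\le\PP_zW^{k'}+2(\overline b+\underline b).
\end{equation}
The initial tables are valid. The nonempty interval $[r(z)+\PP_z\uV,\,r(z)+\PP_z\oV]$ only shrinks, and by \eqref{eq:sandwich} it lies in $[\underline q,\overline q]$ at each update. By induction over episodes, no intersection is empty and \eqref{eq:valid} holds up to episode $k$. \qed

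\section{Proof of Lemma \ref{lem:pair}}
For $t\le m$ write $\beta_t=\beta^{k_t}(z)$, $p_t=\PP_zW^{k_t}$ and $o_t=\PP_z\Omega^{k_t}$. The sequences $p_t$ and $o_t$ are nonincreasing, and $p_t\le w^{k_t}(z)$. Fix $j$ with $n=L2^j<m$, and consider the block
\[
\mathcal B=\{t:n<t\le\min\{2n,m\}\},\qquad x=p_{n/2}.
\]
For $t\in\mathcal B$, the stage $I(j,\lfloor(t-1)/2^j\rfloor)$ is completed before visit $t$ and starts after visit $t-2^{j+1}$. Its chain consists of the windows
\[
J_\ell(t)=I\big(j+\ell,\lfloor(t-1)/2^{j+\ell}\rfloor\big),\qquad0\le\ell\le D-1.
\]
They all start after visit $n/2$, and the root has length $n/2$. Let $\sigma_J^2$ be the larger of the variances of $\overline f_J$ and $\underline f_J$ under $\PP_z$. From \eqref{eq:sandwich} and the variance bound in (i),
\begin{equation}\label{eq:betat}
\beta_t\le(p_{t-2^{j+1}}-p_t)+C\Big(\sqrt{\frac\iota{2^j}}+\frac{H\iota}{2^j}\Big)+C\sum_{\ell=0}^{D-1}\sqrt{\frac{\iota\,\sigma^2_{J_\ell(t)}}{2^{j+\ell}}}.
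\end{equation}
We sum each part of \eqref{eq:betat} over $t\in\mathcal B$.

\emph{The first two parts.} The first telescopes to at most $2^{j+1}x=2nx/L$. The second sums to $\mathcal O(\sqrt{\iota Hn}+H^2\iota)$.

\emph{The roots.} A snapshot interval contains $V^*$, and $\Omega^2\le2HW+8$ by \eqref{eq:snap}. A root therefore has $\sigma_J^2\le2v_z+4Hx+16$. The terms with $\ell=D-1$ sum to $\mathcal O\big(\sqrt{\iota(v_z+1)n}+\sqrt{\iota Hnx}\big)$.

\emph{The other windows.} Fix $\ell<D-1$. At most $n/2^{j+\ell}$ windows $J$ occur as $J_\ell(t)$, each for at most $2^{j+\ell}$ values of $t$. Snapshots are nested, so $|\overline f_J|$ and $|\underline f_J|$ are at most the decrease of $\Omega$ between the starts of $J^+$ and $J$. Thus
\[
\sigma_J^2\le H\,(o_{\min J^+}-o_{\min J}).
\]
The ranges $[\min J^+,\min J)$ cover each index at most twice. By \eqref{eq:snap},
\[
\sum_J\sigma_J^2\le2H(o_{n/2}-o_m)\le4Hx.
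\]
By Cauchy--Schwarz, level $\ell$ contributes at most $C\sum_J\sqrt{\iota2^{j+\ell}\sigma_J^2}\le2C\sqrt{\iota Hnx}$.

Adding the parts and using $CD\sqrt{\iota Hnx}\le nx/L+C^2D^2LH\iota$, we obtain
\begin{equation}\label{eq:block}
\sum_{t\in\mathcal B}\beta_t\le\frac{3nx}L+C\sqrt{\iota(v_z+H)n}+CD^2H^2\iota.
\end{equation}

Apply \eqref{eq:block} to the blocks with $n\ge L\iota$. At most $2L\iota$ visits lie outside these blocks, and they contribute at most $2LH\iota$. For the first term of \eqref{eq:block}, we have $nx\le4\sum_{n/4<t\le n/2}w^{k_t}(z)$, and these ranges are disjoint for different blocks. The second terms form a geometric series with sum $\mathcal O(\sqrt{\iota(v_z+H)m})$. The third term is dominated by the second once $n\ge D^4H^3\iota$, and only $\mathcal O(D)$ blocks have $L\iota\le n<D^4H^3\iota$. Since $D\lesssim\log(2H)$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:peel}}
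Let $\theta_0=\gamma_0/8$. Fix $0<\theta\le\theta_0$ and put $\alpha=\theta/\gamma_0\le1/8$. Call a learning visit in episode $k$ \emph{counted} if $\mG_k$ holds and its width exceeds $\theta$. Let $n_z$ be the expected number of counted visits of $z$.

\paragraph{Summing over Pairs} On $\mG_k$, inequality \eqref{eq:stop} with $\tau=\max\{h,\rho\}$ for each $h$ gives
\begin{equation}\label{eq:layers}
\E_k\sum_{h\ge\rho}(w_h-\theta/2)_+\le HR_k(\theta/2).
\end{equation}
Since $w\,\I[w>\theta]\le2(w-\theta/2)_+$, the expected total width of the counted visits is at most $2HR(\theta/2)$. The counted visits of a pair form an initial segment of its learning visits. Lemma~\ref{lem:pair} and Jensen's inequality therefore give
\begin{equation}\label{eq:rec1}
R(\theta)\le\frac{24H}LR(\theta/2)+C\sum_z\sqrt{\iota(v_z+H)n_z}+CB.
\end{equation}

\paragraph{Total Variance} Work on $\mG_k$ and let $\tau\ge\rho$ be a stopping time. Write
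\[
v_{z_h}=\big[\PP_{z_h}(V^*)^2-V^*(s_h)^2\big]+\big[V^*(s_h)^2-(\PP_{z_h}V^*)^2\big].
\]
Summed over $h\ge\tau$, the first bracket has expectation $-\E_kV^*(s_\tau)^2\le0$. By Lemma~\ref{lem:select}(b), the second is at most
\[
2H\big(1+\gap^+(z_h)\big)\le2H\big(3+2(w_h-\theta/2)_+\big).
\]
With \eqref{eq:layers} we obtain
\begin{equation}\label{eq:ltv}
\E_k\sum_{h=\tau}^H(v_{z_h}+H)\le7H^2\,\E_k\I[\tau\le H]+4H^2R_k(\theta/2).
\end{equation}

\paragraph{One Class of Pairs} For the class $\mathcal Z_j$, let $x_j=\max\{\theta,\alpha2^{-j-1}\}$. Let $\tau_j$ be the first learning step with $w_h>x_j$, or $H+1$ if there is none.

Every counted visit of a pair $z\in\mathcal Z_j$ occurs at or after $\tau_j$. If $\gamma(z)=\gamma_0$, this holds because $x_j=\theta$. If $\gamma(z)>\gamma_0$, it follows from the hypothesis, because $x_j\le\alpha\gamma(z)<\gamma(z)/2$.

By \eqref{eq:stop},
\[
\E_k\I[\tau_j\le H]\le\frac{R_k(\theta/2)}{x_j-\theta/2}\le\frac{2^{j+2}}\alpha R_k(\theta/2).
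\]
Using \eqref{eq:ltv} and summing over episodes, we get $\sum_{z\in\mathcal Z_j}(v_z+H)n_z\lesssim H^22^jR(\theta/2)/\alpha$.

\paragraph{Solving the Recursion} Apply Cauchy--Schwarz within each class in \eqref{eq:rec1}. Since $L\ge100H$ and $1/\alpha=8\theta_0/\theta$,
\[
R(\theta)\le\frac14R(\theta/2)+C\sqrt{H^2\Gamma(\gamma)\iota\cdot\frac{\theta_0}\theta R(\theta/2)}+CB.
\]
Let $M=\sup_{0<\theta\le\theta_0}(\theta/\theta_0)R(\theta)$, which is at most $KH^2$. Multiply the last display by $\theta/\theta_0\le1$ and use $(\theta/\theta_0)R(\theta/2)\le2M$. Taking the supremum over $\theta$ gives
\[
M\le\frac M2+C\sqrt{2H^2\Gamma(\gamma)\iota M}+CB.
\]
Hence $R(\theta_0)\le M\lesssim H^2\Gamma(\gamma)\iota+B$. \qed

\section{Proof of Lemma \ref{lem:tiesplit}}
Let $\lambda=1$ if $\varepsilon\le\Delta$ and $\lambda=2\iota\varepsilon/\Delta$ otherwise. By the definition of $\varphi$,
\begin{equation}\label{eq:lambda}
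y\le\lambda\varphi(y)\qquad\text{for }y\ge\min\{\Delta,\varepsilon\}/2.
\end{equation}

We first show $d\le\lambda X$ by backward induction. If $Y(s)\ge\min\{\Delta,\varepsilon\}/2$, then $d(s)\le Y(s)\le\lambda X(s)$ by Lemma~\ref{lem:select}, \eqref{eq:lambda} and \eqref{eq:X}. Otherwise $d(s)\le\varepsilon/2$, and for some candidate $a$ we have $d(s)=\PP_{s,a}d\le\lambda\PP_{s,a}X\le\lambda\widetilde X(s)$. Again \eqref{eq:X} gives $d(s)\le\lambda X(s)$. Since $\lambda\le2\kappa$, this and its symmetric version prove the claim for the safe policies.

Let $\check X=\min\{\varepsilon/2,X\}$. For every candidate $a$ at $s$,
\[
\check X(s)\ge\min\{\varepsilon/2,\PP_{s,a}X\}\ge\PP_{s,a}\check X.
\]
The plan plays only candidates, so $\check X(s_h)$ is a supermartingale. For a stopping time $\nu$, we now bound the three parts of the first expression in \eqref{eq:deviate}.

\emph{The deviation.} We have $d(s_\nu)\le(W(s_\nu)-\varepsilon/2)_++\lambda\check X(s_\nu)$. The first term vanishes if $\nu<\rho$, because then $W(s_\nu)\le Y(s_\nu)<\varepsilon/2$. Otherwise it is at most $(w_\nu-\theta)_+$. By \eqref{eq:stop} with $\tau=\max\{\nu,\rho\}$,
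\[
\E_kd(s_\nu)\le R_k(\theta)+\lambda X(s_1).
\]

\emph{The learning steps.} They contribute at most $6R_k(\theta)$ by \eqref{eq:signed}.

\emph{The scouting steps.} For $h<\rho$ we have $Y(s_h)<\varepsilon/2$. By Lemma~\ref{lem:select}(b), $g_h\ne0$ requires $Y(s_h)\ge\Delta/2$. These steps therefore contribute nothing if $\varepsilon\le\Delta$. If $\varepsilon>\Delta$, then \eqref{eq:lambda} gives $|g_h|\le2\lambda\varphi(Y(s_h))\le2\lambda\check X(s_h)$, so their expected contribution is at most $2\lambda HX(s_1)=4\kappa X(s_1)$.

Adding these bounds and their symmetric versions proves the lemma. \qed

\section{Proof of Lemma \ref{lem:scout}}
Fix a pair $z$. In this section $t$ numbers its scouting visits, and $p_t=\PP_zX^{k_t}$, which is nonincreasing. On $\mG_k$, condition (iii) in the proof of Lemma~\ref{lem:conc} shows that the value proposed at the end of an earlier stage $I$ lies between
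\[
\frac1{|I|}\sum_{t\in I}p_t\qquad\text{and}\qquad\frac{1+2/L}{|I|}\sum_{t\in I}p_t+\frac{8LH\iota}{|I|}.
\]
The lower bound and monotonicity give $\xi^k(z):=X^k(z)-\PP_zX^k\ge0$, which is the first claim.

Let $m$ be the number of scouting visits of $z$ in episodes $k$ for which $\mG_k$ holds. Form the blocks $\mathcal B$ as in the proof of Lemma~\ref{lem:pair}, with $n=L2^j$ and $x=p_{n/2}$. For $t\in\mathcal B$, the upper bound gives
\[
\xi^{k_t}(z)\le(p_{t-2^{j+1}}-p_t)+\frac{2x}L+\frac{8LH\iota}{2^j}.
\]
The block therefore contributes at most $4nx/L+8L^2H\iota$. We have $nx\le4\sum_{n/4<t\le n/2}p_t$, there are $\mathcal O(\iota)$ blocks, and the first $L$ visits contribute at most $LH$. Hence
\begin{equation}\label{eq:xi}
\sum_{t\le m}\xi^{k_t}(z)\le\frac{16}L\sum_{t\le m}p_t+CH^3\iota^2.
\end{equation}

At a scouting step, $X(s_h)\le X(z_h)=\xi(z_h)+\PP_{z_h}X$. At step $\rho$, $X(s_\rho)=\varphi(Y(s_\rho))$. So on $\mG_k$, every $h\le H+1$ satisfies
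\[
\E_k\big[X(s_h)\I[h\le\rho]\big]\le U_k:=\E_k\Big[\varphi(Y(s_\rho))+\sum_{i<\rho}\xi(z_i)\Big].
\]
In particular $X(s_1)\le U_k$ and $\E_k\sum_{h<\rho}\PP_{z_h}X\le HU_k$. Let $U=\E\sum_k\I[\mG_k]U_k$, which is finite. Summing \eqref{eq:xi} over all pairs gives
\[
U\le\Lambda+\frac{16H}LU+CH^4SA\iota^2.
\]
Since $16H/L<1/2$, the second claim follows. \qed

\section{Proof of Theorem \ref{thm:3}}
\paragraph{The Games} Each step has a waiting state, a good state, a bad state and $S-3$ decision states. The max-player moves at odd steps and the min-player at even steps. Play starts in the waiting state. At each even step $h<H/2$, the waiting state moves with probability $1/H$ to a uniformly random decision state. In all other cases it stays waiting. The good and bad states are absorbing. The only reward is $1$ in the good state at each step $h>H/2$.

Each decision state at an odd step $3\le h\le H/2$ has $A$ actions. It is reached with probability at least $q=1/(2HS)$, whatever the strategies are. In the game $G_0$, its action $1$ leads to the good state with probability $1/2+2\Delta/H$, and every other action does so with probability $1/2$. The remaining probability goes to the bad state. All other states have a single action, and the unreachable decision states lead to the bad state.

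The game $G_0$ has $\gtrsim HSA$ suboptimal pairs. For each such pair $z$, let $G_z$ be the game in which the probability for $z$ is raised to $1/2+4\Delta/H$. All these games have minimal positive gap $\Delta$ and unique optimal actions. The min-player has no choices, so the expected vanilla regret equals the expected sum of the gaps of the actions played.

\paragraph{Change of Measure} The assumption on $K$ gives $\sqrt K\ge H^3SA\log K/\Delta$. We may therefore assume that the expected regret is below $\sqrt K$ in all these games.

Let $N_z$ be the number of plays of $z$, and let $\mathcal E=\{N_z\ge qK/4\}$. In $G_0$, Markov's inequality gives $\Pr_0(\mathcal E)\le4/(\Delta q\sqrt K)$. By a Chernoff bound, the state of $z$ is visited fewer than $qK/2$ times with probability at most $e^{-qK/8}\le8/(qK)$. If it is visited at least $qK/2$ times and $\mathcal E$ fails, then at least $qK/4$ actions played there are suboptimal in $G_z$. Hence
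\[
{\Pr}_0(\mathcal E)+{\Pr}_z(\mathcal E^c)\le\frac8{\Delta q\sqrt K}+\frac8{qK}\le\frac{32HS}{\Delta\sqrt K}\le\frac12K^{-1/4}.
\]
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls20} states that the left side is at least $\frac12\exp(-\mathrm{KL}(\Pr_0,\Pr_z))$. By the chain rule,
\[
\mathrm{KL}({\Pr}_0,{\Pr}_z)=\E_0[N_z]\cdot\Big(-\frac12\log\Big(1-\frac{64\Delta^2}{H^2}\Big)\Big)\le\frac{64\Delta^2}{H^2}\,\E_0[N_z].
\]
Thus $\E_0[N_z]\ge H^2\log K/(256\Delta^2)$. Summing over the suboptimal pairs, the expected regret in $G_0$ is $\Delta\sum_z\E_0[N_z]\gtrsim H^3SA\log K/\Delta$. \qed

\end{document}
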